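# On the Inapproximability of Ordinal Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordinal clustering asks for an edge-weighted tree whose leaf-to-leaf distances follow a prescribed order. Shah and Farach-Colton proved this problem NP-hard for total orders and for triangle orders, and raised the question of approximating it by dropping points.

We show that, for every fixed $0<\varepsilon<1$, it is NP-hard to distinguish total orders on the pairs of $n$ points that are realizable by a tree from those in which *no set of $n^{\varepsilon}$ points* is realizable. The size of the largest realizable subset of a total order is therefore NP-hard to approximate within $n^{1-\varepsilon}$. The bound $n^{\varepsilon}$ cannot be lowered to $n^{o(1)}$ unless NP has subexponential algorithms. For triangle orders we prove a weaker gap, with $\varepsilon n$ in place of $n^{\varepsilon}$.

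## 1 Introduction

A hierarchical clustering is often obtained by fitting a weighted tree to measured dissimilarities. When only the relative sizes of the measurements can be trusted, the input is an order on the pairs of points, and the path lengths of the tree should reproduce it. In *Total Ordinal Clustering* (OC) every two pairs are compared. In *Triangle Ordinal Clustering* (TOC) two pairs are compared when they share a point.

For trees with unit edges and no vertices of degree two, Kannan and Warnow [2] solved the triangle case in polynomial time, and Kearney, Hayward and Meijer [3] solved the total case. Shah and Farach-Colton [1] proved that both problems are NP-hard for weighted trees. Babson [4] gave another proof for triangle orders, by reduction from 3-SAT. Dupré la Tour, Lafond and Ndiaye [5] recently used the hardness of TOC to settle the complexity of recognizing leaf powers.

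These results concern a tree that fits every point. Shah and Farach-Colton close their paper by proposing two relaxed goals: to drop few points, or to invert few comparisons. For numerical distances, the number of points to drop can be approximated within a constant factor [6]. For arbitrary lists of topological constraints, such as triplets or quartets, Chatziafratis and Makarychev [7] bound the fraction that can be satisfied efficiently, assuming the Unique Games Conjecture. Neither result applies to a complete order on distances. We know of no earlier result that excludes an algorithm which, given a realizable order, fits a tree to 99% of its points.

Our main result (Theorem 1) is that, for every fixed $0<\varepsilon<1$, it is NP-hard to distinguish realizable total orders from those whose realizable subsets all have fewer than $n^{\varepsilon}$ points. So, unless P = NP, no polynomial algorithm fits a tree to $n^{\varepsilon}$ points of a total order, even when some tree fits all $n$. For triangle orders we obtain the bound $\varepsilon n$, and the bound $n/2^{(\log n)^{1-\varepsilon}}$ under quasi-polynomial reductions (Theorem 2).

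The main reduction must list every comparison without knowing a solution. It must also survive the deletion of almost all points, so it cannot depend on any particular auxiliary point. We take as points the leaves of a complete tree of large constant degree, and put a small gadget at every node. Any $n^{\varepsilon}$ leaves reach, at some depth, a constant fraction of all gadget types. A constant fraction of those gadgets must then satisfy one and the same four-point equation. Comparisons *between* gadgets turn this equation into a contradiction.

Section 2 collects the tools, and Section 3 builds the gadgets. Section 4 proves the result for total orders and Section 5 the result for triangle orders. Section 6 draws consequences for the two approximation criteria, and Section 7 lists open questions.

## 2 Preliminaries

### 2.1 Realizability and Realizable Subsets

All orders in this paper are strict. A *total order* is a linear order on the unordered pairs of points. A *triangle order* is a partial order on the pairs, generated by letting each point rank all the others.

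Let $T$ be a tree with non-negative edge weights, whose leaves are points, and let $d$ be its path distance. It *violates* the comparison $xy<x'y'$ if $d(x,y)\ge d(x',y')$. A set $X$ of points is *realizable* if some tree with leaf set $X$ violates no comparison inside $X$. We write $\alpha(\tau)$ for the largest size of a realizable set of the order $\tau$. The order is realizable if $\alpha(\tau)=n$.

For any four leaves, at least two of the sums

$$d(a,b)+d(c,d),\qquad d(a,c)+d(b,d),\qquad d(a,d)+d(b,c)$$

are equal. This is part of the four-point condition [8].

In a rooted weighted tree, let $H(x)$ be the distance of $x$ from the root. Let the *meeting depth* $\lambda(x,y)$ be the distance from the root to the lowest common ancestor of $x$ and $y$. Then

$$d(x,y)=H(x)+H(y)-2\lambda(x,y), \tag{1}$$

and the two smallest of $\lambda(x,y),\lambda(x,z),\lambda(y,z)$ are equal.

### 2.2 Lexicographic Vectors

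We use vectors in place of the well-separated numbers of [1]. The *sign* of a real vector is the sign of its first nonzero coordinate, and two vectors are compared by the sign of their difference. The linear map $(x_1,x_2,\dots)\mapsto\sum_j x_j\eta^j$ preserves the signs of any given finite set of vectors once $\eta>0$ is small enough. We call this map *evaluation*.

### 2.3 Gap Problems

We use two standard results.

* **Gap 3-SAT** [9]. For formulas with three distinct variables in each clause, it is NP-hard to distinguish satisfiable formulas from those in which at most $9/10$ of the clauses can be satisfied.
* **Label Cover** [10, 11, 12]. An instance is a biregular bipartite graph with a map $\pi_{uw}:\Sigma\to\Sigma'$ on each edge. A labelling $\sigma$ satisfies the edge $uw$ if $\pi_{uw}(\sigma_u)=\sigma_w$. For every $\eta>0$ there are fixed alphabets $\Sigma,\Sigma'$ for which it is NP-hard to distinguish instances where all edges can be satisfied from those where at most an $\eta$ fraction can.

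The next lemma is a weak form of known results on hypergraph colouring [13, 14]. We include a proof of the form that we need. Tuples may have repeated entries, and lists may have repeated tuples.

**Lemma 1.** *For every $0<\nu<1$ there are $m\ge4$ and $\gamma>0$ such that, given a set $V$ and a nonempty list $E$ of $m$-tuples from $V$, it is NP-hard to distinguish the following cases.*

* *Yes: some $z:V\to\{0,1\}$ is constant on no tuple of $E$.*
* *No: every $V'\subseteq V$ with $|V'|\ge\nu|V|$ contains all entries of at least $\gamma|E|$ tuples.*

*Proof.* Put $r=\log_2(2/\nu)$ and take a Label Cover instance with $\eta<\nu^2/(8r^2)$. Let $V$ consist of the pairs $(u,f)$, where $u$ is a left vertex and $f:\Sigma\to\{0,1\}$.

A *wedge* is an ordered pair of edges $uw,u'w$, possibly equal. For a wedge and nonempty $F,F'\subseteq\{0,1\}^{\Sigma}$, consider the set $(\{u\}\times F)\cup(\{u'\}\times F')$. Put it in $E$ if, whenever $\pi_{uw}(\sigma)=\pi_{u'w}(\sigma')$, the values $f(\sigma)$ for $f\in F$ and $f'(\sigma')$ for $f'\in F'$ are not all equal. Repeat entries to reach the length $m=2^{|\Sigma|+1}$. Each wedge contributes between $1$ and $2^m$ tuples.

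If $\sigma$ satisfies all edges, then $z(u,f)=f(\sigma_u)$ is constant on no tuple.

Otherwise, let $|V'|\ge\nu|V|$ and put $F_u=\{f:(u,f)\in V'\}$. Call $u$ *dense* if $|F_u|\ge(\nu/2)2^{|\Sigma|}$. At least a $\nu/2$ fraction of the left vertices are dense. By biregularity and Cauchy–Schwarz, at least a $\nu^2/4$ fraction of the wedges have two dense ends. For dense $u$, let $K_u$ be the set of labels at which all members of $F_u$ agree. Since $|F_u|\le2^{|\Sigma|-|K_u|}$, we have $|K_u|\le r$.

Say that a wedge with dense ends *fails* if $F_u,F_{u'}$ do not give a tuple. In that case some label of $K_u$ and some label of $K_{u'}$ have the same projection. Label each dense $u$ by a random member of $K_u$, if there is one. Label each $w$ by choosing a random edge $u'w$ and projecting a fresh random member of $K_{u'}$, where possible. If a $\nu^2/8$ fraction of all wedges failed, this would satisfy an expected fraction of at least $\nu^2/(8r^2)>\eta$ of the edges.

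So at least a $\nu^2/8$ fraction of the wedges give a tuple inside $V'$, and $\gamma=\nu^2/2^{m+3}$ works. □

### 2.4 Labelling a Complete Tree

Write $[B]=\{0,\dots,B-1\}$. The *leaves* of the complete $B$-ary tree of depth $t$ are the strings in $[B]^t$, and its *nodes* are the shorter strings. We need labels on the nodes such that every large set of leaves sees many labels at a single depth. The construction follows Zuckerman's method for dispersers [18], which condenses a string and reads the result as a walk on an expander. It uses two published results.

* **Condensers with a constant number of seeds** (Raz [15]; see also [16]). For all constants $\delta,\beta,\zeta\in(0,1)$ there are constants $D,c,c'>0$ with the following property. For all large $k$ there are polynomial-time computable maps $C_1,\dots,C_D:\{0,1\}^k\to\{0,1\}^{k'}$, where $ck\le k'\le c'k$. If $y$ has min-entropy at least $\delta k$ and $i$ is uniform and independent of $y$, then $C_i(y)$ is within statistical distance $\zeta$ of a distribution of min-entropy at least $(1-\beta)k'$.
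* **Expanders** (Margulis and Gabber–Galil; see [17, Section 8]). For every $q$ there is an explicit 8-regular multigraph on $q^2$ vertices whose transition matrix has norm at most $5\sqrt2/8<0.9$ on the vectors with zero sum.

Let $B=2^h$ and let $X$ be a set of leaves. A node is *rich* if at least $2h+1$ of its children are prefixes of members of $X$.

**Lemma 2.** *For every $0<\varepsilon<1$ there are $B=2^h\ge2h+1$ and $\theta>0$ with the following property. Given $M\ge2$, one can compute in time polynomial in $M$ a depth $t=O(\log M)$ and a label in $[M]$ for each node of the complete $B$-ary tree of depth $t$. For every set $X$ of at least $B^{\varepsilon t}$ leaves, there is a depth at which the rich nodes carry at least $\theta M$ different labels.*

*Proof.* Take the condenser with $\delta=\varepsilon/4$, $\beta=\varepsilon/1000$ and $\zeta=\varepsilon/16$. Put $J=\lceil4/\varepsilon\rceil$, and fix $h$ so that $4h\le B^{\varepsilon/4}$ and $chJD\ge60$. Put $g_0=c'hJD/3$ and $\theta=0.9^{2g_0}/4$. None of these constants depends on $M$.

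Let $q=\lceil\sqrt M\rceil$, $t=JDr$ and $k=ht$. Here the integer $r=O(\log M)$ is large enough that the condenser exists, $q\le2^{\beta k'}$, and $D<\zeta2^{\beta k'}$. Put $g=\lfloor k'/(3r)\rfloor$. Then $20\le g\le g_0$ and $gr\ge k'/4$.

Label the $q^2$ vertices of the expander by $[M]$, using each label at most four times. A string of $k'$ bits describes a walk from a fixed vertex, with three bits per step. For $1\le i\le D$ and $1\le j\le r$, let $f_{ij}(y)$ be the label reached after $jg$ steps of the walk $C_i(y)$.

*Claim. If $Y\subseteq\{0,1\}^k$ and $|Y|\ge2^{\varepsilon k/4}$, then fewer than $\varepsilon Dr/4$ of the maps have $|f_{ij}(Y)|<\theta M$.*

Call $i$ *bad* if $|C_i(Y)|\le2^{(1-2\beta)k'}$. Under any distribution of min-entropy $(1-\beta)k'$, the union of the bad images has probability at most $D2^{-\beta k'}<\zeta$. Applying the condenser to the uniform distribution on $Y$ shows that fewer than $2\zeta D=\varepsilon D/8$ indices are bad.

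Now let $i$ not be bad, and suppose that $|f_{ij}(Y)|<\theta M$ for at least $\varepsilon r/8$ values of $j$. For each such $j$, the walks in $C_i(Y)$ lie at time $jg$ in a set of vertices of density at most $4\theta$. Let $\Pi$ be the coordinate projection onto such a set, and $A$ the transition matrix. Splitting off the uniform part gives, for $g'\ge g$,

$$\|\Pi A^{g'}\|\le\sqrt{4\theta}+0.9^{g}\le2\cdot0.9^{g}\le2^{-g/10}.$$

So a uniformly random string meets all these restrictions with probability at most

$$q\,2^{-\varepsilon gr/80}\le2^{\beta k'-\varepsilon k'/320}\le2^{-2\beta k'}.$$

This makes $i$ bad, a contradiction. The claim follows.

Divide the depths $0,\dots,t-1$ into $J$ bands of $Dr$ consecutive depths. In each band, assign the maps $f_{ij}$ bijectively to the depths. To label a node, take its ancestor at the first depth of its band, pad this string with zeros to $k$ bits, and apply the map assigned to the node's depth.

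Let $|X|\ge B^{\varepsilon t}$. Record for each leaf of $X$ the set of depths at which its ancestor is rich. Some $X'\subseteq X$ with $|X'|\ge|X|/2^t$ has a common record $I$. Let $\ell$ be the least multiple of $Dr$ such that $X'$ has at least $B^{\varepsilon t/4}$ prefixes of length $\ell$. Since $Dr\le\varepsilon t/4$, it has at most $B^{\varepsilon t/2}$ such prefixes. If $I$ has $a$ members that are at least $\ell$, then

$$B^{\varepsilon t}\le2^t|X'|\le 2^t\,B^{\varepsilon t/2}\,B^{a}\,(2h)^t\le B^{3\varepsilon t/4+a}.$$

Thus $a\ge\varepsilon t/4$, and some band starting at $\ell$ or later contains at least $\varepsilon Dr/4$ members of $I$. Apply the claim to the padded prefixes of $X'$ at the start of this band. At some depth in $I$, the ancestors of $X'$ carry at least $\theta M$ labels, and these ancestors are rich. □

## 3 Gadgets That Survive Deletion

Throughout this section, $B=2^h\ge2h+1$ and $(V,E)$ is an instance from Lemma 1. Call $z\in[0,1]^V$ *admissible* if

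$$1\le z_{v_0}+\dots+z_{v_{m-1}}\le m-1\qquad\text{for every }(v_0,\dots,v_{m-1})\in E.$$

The colouring of a Yes instance is admissible. The constant $z\equiv1/2$ is admissible in every instance.

### 3.1 Two Trees and Their Tests

For distinct $x,x'\in[B]$, written with $h$ bits, put

$$\lambda^0(x,x')=\min(x,x'),\qquad\lambda^1(x,x')=4Bm\cdot(\text{length of the common prefix of }x,x').$$

These are the meeting depths in a caterpillar and in a complete binary tree. For an ordered quadruple $\kappa=(a,b,c,d)$ of distinct elements of $[B]$ and $i=0,1$, put

$$\psi^i=2\big(\lambda^i(a,d)+\lambda^i(b,c)-\lambda^i(a,c)-\lambda^i(b,d)\big).$$

**Definition 1.** The quadruple $\kappa$ is a *test* if $\psi^1>0$, or if $\psi^1=0$ and $\psi^0>0$.

The number $\psi^0$ is an integer with $|\psi^0|\le4B$, and $\psi^1$ is a multiple of $8Bm$. Hence every test, every tuple of $E$ and every admissible $z$ satisfy

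$$\sum_{i=0}^{m-1}\big((1-z_{v_i})\psi^0+z_{v_i}\psi^1\big)\ge1. \tag{2}$$

Indeed, the sum is at least $8Bm-4Bm$ if $\psi^1>0$, and at least $\psi^0$ otherwise.

The next lemma rests on the familiar fact that a caterpillar and a balanced tree agree only on logarithmically many leaves.

**Lemma 3.** *Let $A\subseteq[B]$ with $|A|\ge2h+1$. For every weighted tree $T$ with leaf set $A$, some test $(a,b,c,d)$ in $A$ satisfies*

$$d_T(a,c)+d_T(b,d)-d_T(a,d)-d_T(b,c)=0. \tag{3}$$

*Proof.* Sort $A$, and list the lengths of the common prefixes of neighbouring elements. The list has at least $2h$ terms, all in $\{0,\dots,h-1\}$, and adjacent terms differ. A list that first decreases and then increases has at most $2h-1$ terms. So there are consecutive elements $x_1<x_2<x_3<x_4$ of $A$ whose three terms satisfy $l_2>\max(l_1,l_3)$.

Summing over the two pairs of each pairing gives the following values.

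| pairing | sum of $\lambda^0$ | sum of $\lambda^1/(4Bm)$ |
|---|---|---|
| $x_1x_2,\ x_3x_4$ | $x_1+x_3$ | $l_1+l_3$ |
| $x_1x_3,\ x_2x_4$ | $x_1+x_2$ | $l_1+l_3$ |
| $x_1x_4,\ x_2x_3$ | $x_1+x_2$ | $l_2+\min(l_1,l_3)$ |

No two rows are the same. Two of the pairings have equal sums in $T$, and we name them $\{ac,bd\}$ and $\{ad,bc\}$. Then (3) holds and $(\psi^0,\psi^1)\ne(0,0)$. Exchanging $c$ and $d$ preserves (3) and negates both $\psi^0$ and $\psi^1$. One of the two choices is therefore a test. □

### 3.2 Roles

Let $W$ be the real vector space whose basis consists of the formal *symbols* introduced below, followed by the constant $1$. It is ordered lexicographically.

**Definition 2.** A *role* $\omega$ consists of heights $y_\omega:[B]\to W$ and real meeting depths $\lambda_\omega(x,x')$. Its distances are

$$D_\omega(x,x')=y_\omega(x)+y_\omega(x')-2\lambda_\omega(x,x').$$

Its *profile* at the test $(a,b,c,d)$ is

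$$\big(D_\omega(a,c),\ D_\omega(b,d),\ -D_\omega(a,d),\ -D_\omega(b,c)\big).$$

Our roles depend on an admissible $z$, but the coefficients of the symbols never do.

*Vertex roles.* Each $v\in V$ is a role. Its heights $y_v(x)=g_{v,x}$ are new symbols, and $\lambda_v=(1-z_v)\lambda^0+z_v\lambda^1$. At any test, its profile sums to the real number $(1-z_v)\psi^0+z_v\psi^1$.

*Star roles.* These have $\lambda_\omega=0$. Given a test $(a,b,c,d)$, any $(p,q,r,s)\in W^4$ with sum zero is the profile of a star role. Take new symbols $\xi_x$ private to this role, and put

$$y(a)=\xi_a,\quad y(b)=q+r+\xi_a,\quad y(c)=p-\xi_a,\quad y(d)=-r-\xi_a, \tag{4}$$

with $y(x)=\xi_x$ for all other $x$. Note that $y(a)-y(b)=p+s$ and $y(c)-y(d)=p+r$.

For every tuple $e=(v_0,\dots,v_{m-1})$ of $E$ and every test $\kappa$, we create a *group* of $3m$ star roles. The group has its own symbols $\beta_0,\dots,\beta_{m-1}$, indexed modulo $m$. Let $(p_i,q_i,r_i,s_i)$ be the profile of $v_i$ at $\kappa$, let $\psi_i$ be its sum, and let $\delta=1/(8m)$. Define

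$$\sigma_i=\sum_{j<i}(\psi_j-8\delta),\qquad Z_i=\sigma_i-\beta_i-\beta_{i+1}\qquad(0\le i\le m),$$

$$A_i=4\delta-p_i-q_i-\beta_i,\qquad A'_i=4\delta-r_i-s_i-Z_i\qquad(0\le i<m).$$

For $0\le i<m$, the group contains the roles with these profiles at $\kappa$:

$$\begin{aligned}
L_i&:\ (p_i-\delta,\ q_i-\delta,\ A_i-\delta,\ \beta_i-\delta),\\
L'_i&:\ (A'_i-\delta,\ Z_i-\delta,\ r_i-\delta,\ s_i-\delta),\\
U_i&:\ (A'_i,\ Z_{i+1},\ A_i,\ \beta_{i+2}).
\end{aligned}$$

The first two profiles sum to zero by definition. The third sums to $8\delta-\psi_i+\sigma_{i+1}-\sigma_i=0$. We write $R$ for the set of all star roles, so that $0<|R|\le3mB^4|E|$.

Each group, together with its tuple, is a witness of infeasibility in the sense of [1, Section 2.4].

**Lemma 4.** *Fix $e$ and $\kappa$. Call the $2m$ roles $v_i,U_i$ upper, counting repetitions, and the $2m$ roles $L_i,L'_i$ lower. For each of the four coordinates of the profile, the upper roles can be matched to the lower roles so that, for every admissible $z$, each upper entry exceeds its matched lower entry.*

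*Proof.* Use the following matching, with role indices taken modulo $m$.

| coordinate | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| partner of $v_i$ | $L_i$ | $L_i$ | $L'_i$ | $L'_i$ |
| partner of $U_i$ | $L'_i$ | $L'_{i+1}$ | $L_i$ | $L_{i+2}$ |

Every difference is $\delta$, except that between $U_{m-1}$ and $L'_0$ in coordinate 2. That difference is $Z_m-Z_0+\delta=\sigma_m+\delta$, and $\sigma_m\ge0$ by (2). □

Call a quantity *steady* if its sign (positive, negative or zero) is the same for all admissible $z$. Any element of $W$ with a nonzero symbol part is steady. The next lemma is what lets the reduction write down the order without knowing a colouring.

**Lemma 5.** *For all roles $\omega,\omega'\in V\cup R$ and all $x\ne x'$, the following are steady:*

1. $D_\omega(x,x')-D_{\omega'}(x,x')$;
2. $\big(y_\omega(x)-y_\omega(x')\big)-\big(y_{\omega'}(x)-y_{\omega'}(x')\big)$.

*Proof.* Assume $\omega\ne\omega'$. The table gives the $\beta$-parts of the profile entries in one group, and of two sums of entries.

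| role | 1 | 2 | 3 | 4 | 1 + 3 | 1 + 4 |
|---|---|---|---|---|---|---|
| $L_i$ | $0$ | $0$ | $-\beta_i$ | $\beta_i$ | $-\beta_i$ | $\beta_i$ |
| $L'_i$ | $\beta_i+\beta_{i+1}$ | $-\beta_i-\beta_{i+1}$ | $0$ | $0$ | $\beta_i+\beta_{i+1}$ | $\beta_i+\beta_{i+1}$ |
| $U_i$ | $\beta_i+\beta_{i+1}$ | $-\beta_{i+1}-\beta_{i+2}$ | $-\beta_i$ | $\beta_{i+2}$ | $\beta_{i+1}$ | $\beta_i+\beta_{i+1}+\beta_{i+2}$ |

For part 1, we may assume that the two distances have the same symbol part. By (4), a distance of a star role contains a private symbol unless $\{x,x'\}$ is one of the four pairs in its defining profile. Two cases remain.

If neither distance contains a $\beta$-symbol, each has the form $D_v(x,x')$ or $D_v(x,x')\pm\delta$. The symbol part $g_{v,x}+g_{v,x'}$ determines $v$, so the difference does not depend on $z$.

Otherwise the two roles belong to one group, and the pair $\{x,x'\}$ determines a common coordinate. In each of the first four columns, equal nonzero entries occur only for roles matched in Lemma 4. Their difference is steady by that lemma.

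For part 2, we show that the symbol parts always differ. A vertex role gives $g_{v,x}-g_{v,x'}$. A star role gives a private symbol unless $\{x,x'\}$ is $\{a,b\}$ or $\{c,d\}$ for its test. For those two pairs its $\beta$-part appears in one of the last two columns, up to a sign common to the whole group. Since $m\ge4$, the $3m$ entries of each of these columns are nonzero and distinct. Different groups use different $\beta$-symbols. □

## 4 Gap Hardness of Total Ordinal Clustering (OC)

**Theorem 1.** *For every fixed $0<\varepsilon<1$, given a total order $\tau$ on the pairs of $n$ points, it is NP-hard to distinguish $\alpha(\tau)=n$ from $\alpha(\tau)<n^{\varepsilon}$.*

*Proof.* Take $B=2^h$ and $\theta$ from Lemma 2, and put $\nu=\theta/(2B^4)$. We reduce from the problem of Lemma 1 with this $\nu$, which fixes $m$ and $\gamma$. Put $\gamma'=\gamma/(3mB^4)$, and fix an integer $S>1/(\nu\gamma')$. All these constants depend only on $\varepsilon$.

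Given $(V,E)$, build the roles of Section 3. A *type* is a word of length $S$ over $V\cup R$ with exactly one letter from $V$. There are $M=S|V||R|^{S-1}$ types, which is polynomial in the input size. Use Lemma 2 to give a type to each node of the complete $B$-ary tree of depth $t$. The points are its $n=B^t$ leaves.

Give the nodes $u$ distinct positive serial numbers $N_u$. If $u$ has type $\omega_1\cdots\omega_S$, define vectors in $\mathbb R\times W^S\times\mathbb R$ by

$$\begin{aligned}
Y_u(x)&=\big(2^x;\ y_{\omega_1}(x),\dots,y_{\omega_S}(x);\ N_u2^x\big),\\
\Lambda_u(x,x')&=\big(0;\ \lambda_{\omega_1}(x,x'),\dots,\lambda_{\omega_S}(x,x');\ 0\big).
\end{aligned}$$

For a point $P$, let $P_j$ be its $j$th letter and $P_{<j}$ its prefix of length $j-1$. Suppose that $P$ and $P'$ first differ at position $\ell$, and put $u=P_{<\ell}$. Define a vector $\mathbf d_z(P,P')$ consisting of $t$ blocks, where block $j$ is

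$$\begin{cases}
0&\text{if }j<\ell,\\
Y_u(P_\ell)+Y_u(P'_\ell)-2\Lambda_u(P_\ell,P'_\ell)&\text{if }j=\ell,\\
Y_{P_{<j}}(P_j)+Y_{P'_{<j}}(P'_j)&\text{if }j>\ell.
\end{cases} \tag{5}$$

The order $\tau$ sorts the pairs lexicographically by these vectors at $z\equiv1/2$. This takes polynomial time. The three lemmas below show that $\tau$ is a strict total order and that the reduction is correct. □

**Lemma 6.** *For distinct pairs $\{P,P'\}$ and $\{Q,Q'\}$, the vector $\mathbf d_z(P,P')-\mathbf d_z(Q,Q')$ is nonzero and steady. Hence every admissible $z$ gives the same strict order $\tau$.*

*Proof.* We use the fact that $2^x+2^{x'}$ determines the multiset $\{x,x'\}$.

If the two pairs split at different positions, the first coordinate of the earlier block decides. So let both split at position $\ell$, at nodes $u$ and $u'$. If $\{P_\ell,P'_\ell\}\ne\{Q_\ell,Q'_\ell\}$, the first coordinate of block $\ell$ decides.

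Suppose that these pairs of letters agree and $u\ne u'$. In block $\ell$ of the difference, the first coordinate is zero. The $S$ middle components are steady by part 1 of Lemma 5. The last coordinate is a nonzero constant. So this block is nonzero and steady.

In the remaining case we may assume that $P,Q$ agree in their first $\ell$ letters, and that $P',Q'$ do too. Let $j>\ell$ be the first position with $(P_j,P'_j)\ne(Q_j,Q'_j)$. All earlier blocks of the difference vanish. The first coordinate of block $j$ decides unless $P_j=Q'_j=x$ and $P'_j=Q_j=x'$ for some $x\ne x'$. In that event block $j$ is

$$\big(Y_w(x)-Y_w(x')\big)-\big(Y_{w'}(x)-Y_{w'}(x')\big),$$

where $w=P_{<j}$ and $w'=P'_{<j}$ are different nodes. Its middle components are steady by part 2 of Lemma 5. Its last coordinate is $(N_w-N_{w'})(2^x-2^{x'})\ne0$. □

**Lemma 7.** *If $(V,E)$ is a Yes instance, then $\tau$ is realizable.*

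*Proof.* Let $z\in\{0,1\}^V$ be admissible. Regard $Y_u$ and $\Lambda_u$ as vectors supported on block $|u|+1$. Evaluate all vectors as in Section 2.2, and write a bar for the result. For small $\eta$, the numbers $\bar{\mathbf d}_z$ follow $\tau$ by Lemma 6. Also $\bar Y_u(x)>\bar\Lambda_u(x,x')$ for all $u,x,x'$, because of the first coordinate.

The type of $u$ has just one vertex letter $v$, and $z_v\in\{0,1\}$. So $\bar\Lambda_u$ is a positive multiple of $\lambda^0$ or of $\lambda^1$. Take the corresponding scaled caterpillar or binary tree. Choose its pendant edges so that leaf $x$ is at distance $\bar Y_u(x)$ from the root. These edges have positive length. Call the result $T_u$.

Whenever $ux$ is a node, identify leaf $x$ of $T_u$ with the root of $T_{ux}$. By (1) and (5), the leaf distances in the resulting tree are exactly $\bar{\mathbf d}_z$. □

**Lemma 8.** *If $(V,E)$ is a No instance and $|X|\ge n^{\varepsilon}$, then every weighted tree on $X$ violates a comparison of $\tau$ between two disjoint pairs.*

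*Proof.* Let $T$ be a weighted tree on $X$.

*Step 1: a common equation.* By Lemma 2, at least $\theta M$ types occur at rich nodes of one depth. Choose one such node $u$ for each of these types. Below each child $ux$ that leads to $X$, choose a point $P_{u,x}\in X$. Apply Lemma 3 to the subtree of $T$ spanned by the points chosen for $u$. It gives a test for which these points satisfy (3).

There are at most $B^4$ tests. So one test $\kappa=(a,b,c,d)$ works for a set $\Theta$ of at least $\theta M/B^4=2\nu M$ types.

*Step 2: a common prefix.* Let $w\in R^j$ with $0\le j<S$. A role $\omega$ is *present after* $w$ if some type in $\Theta$ begins with $w\omega$. Call $w$ *heavy* if at least $\nu|V|$ vertex roles are present after it. We claim that, after some heavy word, fewer than $\gamma'|R|$ star roles are absent.

Choose $\omega_1,\dots,\omega_S\in R$ independently and uniformly, and let $\rho_j$ be the probability that $\omega_1\cdots\omega_j$ is heavy. In a uniformly random type, the position of the vertex letter is uniform, and given that position the letters are independent and uniform. Therefore

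$$2\nu\le\frac{|\Theta|}{M}\le\frac1S\sum_{j=0}^{S-1}(\rho_j+\nu),\qquad\text{so}\qquad\sum_{j=0}^{S-1}\rho_j\ge\nu S.$$

For each $j$, consider the event that $\omega_1\cdots\omega_j$ is heavy and $\omega_{j+1}$ is absent after it. Once this happens, no longer prefix is heavy, so these events are disjoint. If the claim failed, their probabilities would sum to at least $\gamma'\nu S>1$. This proves the claim.

Fix such a word $w$. The vertex roles present after $w$ contain at least $\gamma|E|$ tuples. The groups of these tuples for the test $\kappa$ are disjoint, and fewer than $\gamma'|R|\le\gamma|E|$ star roles are absent. Hence, for some tuple $e$, all its vertices and all roles in the group of $(e,\kappa)$ are present after $w$.

*Step 3: the contradiction.* For each of these roles $\omega$, fix a type in $\Theta$ beginning with $w\omega$, and let $u$ be its chosen node. Define the *real profile* of $\omega$ to be

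$$\big(d_T(P_{u,a},P_{u,c}),\ d_T(P_{u,b},P_{u,d}),\ -d_T(P_{u,a},P_{u,d}),\ -d_T(P_{u,b},P_{u,c})\big).$$

By Step 1, every real profile sums to zero.

Let $\omega,\omega'$ be matched in some coordinate in Lemma 4. Let $u,u'$ be their nodes, and let $\{x,x'\}$ be the pair of letters belonging to that coordinate. The nodes are different and have the same depth, so the pairs $\{P_{u,x},P_{u,x'}\}$ and $\{P_{u',x},P_{u',x'}\}$ are disjoint. Both types begin with $w$. The first nonzero component in the difference of the two vectors (5) is therefore $D_\omega(x,x')-D_{\omega'}(x,x')$, and $\tau$ orders the two pairs by its sign.

If $T$ respected all these comparisons, each entry of an upper real profile would exceed its matched lower entry. Adding the $8m$ inequalities would give $0>0$. □

## 5 Gap Hardness of Triangle Ordinal Clustering (TOC)

Lemma 8 relies on comparisons between disjoint pairs, so triangle orders need a different construction. Like Babson [4], we reduce from 3-SAT with a structure of constant size for each clause. Our clauses share no points and need no variable gadgets, which makes the construction robust under deletion. A standard lexicographic power then amplifies the gap.

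**Theorem 2.** *For every fixed $0<\varepsilon<1$, given a triangle order $\Delta$ on $n$ points, it is NP-hard to distinguish $\alpha(\Delta)=n$ from $\alpha(\Delta)<\varepsilon n$. Under quasi-polynomial time reductions, $\varepsilon n$ can be replaced by $n/2^{(\log n)^{1-\varepsilon}}$.*

*Proof.* Take a Gap 3-SAT formula with $C\ge20$ clauses and variables numbered $1,2,\dots$. Each clause has a gadget of 20 points and four *ports*, named $1,2,3,4$. To its three literals, assign the triples of ports

$$(p,q,r)=(1,2,3),\quad(2,3,4),\quad(4,3,1).$$

Each literal has four points: $c$ and $c'$ at port $p$, $x$ at port $q$, and $x'$ at port $r$. If its variable is $j$, the *nominal heights* of $(x,x',c,c')$ are

$$1000j+(0,100,300,400)\ \text{ for a positive literal},$$
$$1000j+(100,0,400,300)\ \text{ for a negative literal}.$$

For each port $p$ there are also two markers of nominal height $100p$. The marker $u_p$ is at port $p$, and the marker $w_p$ is at no port.

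Give all $20C$ points distinct *offsets* of absolute value less than $0.1$. The offsets are negative for the points $c,x',w_p$ and positive for the points $c',x,u_p$. The *height order* sorts the points by nominal height and breaks ties by offset.

A point $z$ ranks the other points of its own gadget first, by nominal height. It then ranks all remaining points in the height order. Inside its own gadget, two special rules apply.

* (a) The marker $u_p$ precedes $w_p$ if and only if $z$ is at port $p$.
* (b) For each literal, $c'$ ranks $c$ immediately after $x$, and $c$ ranks $c'$ immediately before $x'$.

Call the result $\Delta_1$. Rule (b) demands $d(c',x)<d(c,c')<d(c,x')$. In a rooted tree, the comparison between the two outer terms is, by (1),

$$F:=H(c)+H(x')-H(c')-H(x)>2\big(\lambda(c,x')-\lambda(c',x)\big). \tag{6}$$

Lemmas 9 and 10 below show that $\Delta_1$ is realizable if the formula is satisfiable, and that $\alpha(\Delta_1)\le(1-1/400)\,20C$ in the other case of Gap 3-SAT.

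To amplify this gap, let $d$ be a positive symmetric function inducing $\Delta_1$, and let $H$ be a positive function inducing the height order. Such functions exist by Lemma 9. The new points are the $n=(20C)^k$ strings of $k$ old points. For strings that first differ at position $i$, put

$$d_k(P,Q)=\eta^i d(P_i,Q_i)+\sum_{j>i}\eta^j\big(H(P_j)+H(Q_j)\big).$$

Let $\Delta_k$ be the triangle order induced by $d_k$ for small $\eta$. Explicitly, suppose that $Q,Q'$ first differ at position $i$. If $P$ shares their first $i-1$ letters, it ranks them as $P_i$ ranks $Q_i,Q'_i$, where a point ranks itself first. Otherwise it ranks them by the height order of $Q_i,Q'_i$. So $\Delta_k$ does not depend on the choice of $d$ and $H$, and it is computable in time polynomial in $n$.

If $d$ and $H$ come from a rooted tree, then $d_k$ comes from repeatedly attaching scaled copies of that tree at its leaves. Thus $\Delta_k$ is realizable when the formula is satisfiable.

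Conversely, let $X$ be realizable in $\Delta_k$, and fix a prefix. For each letter that follows this prefix in $X$, choose one such string of $X$. The chosen strings are ordered as those letters are in $\Delta_1$, so there are at most $\alpha(\Delta_1)$ of them. Hence $\alpha(\Delta_k)\le\alpha(\Delta_1)^k$, which is at most $(1-1/400)^kn$ in the unsatisfiable case.

A large constant $k$ gives the first statement. For the second, take $k=\lceil(\log 20C)^{1/\varepsilon}\rceil$. Then $n$ is quasi-polynomial in $C$ and $k\ge(\log n)^{1/(1+\varepsilon)}$. This suffices for large $C$, because $1/(1+\varepsilon)>1-\varepsilon$. □

**Lemma 9.** *The rankings of $\Delta_1$ are always induced by a positive symmetric function. If the formula is satisfiable, $\Delta_1$ is realized by a rooted tree whose root distances follow the height order.*

*Proof.* Given an assignment, put $s_j=1$ if variable $j$ is true and $s_j=-1$ otherwise. Let $H$ be the nominal height plus the offset, with two corrections. Add $s_j$ at the points of nominal height $1000j+300$, and add $10$ at the markers $u_p$. Then $H$ induces the height order. The quantity $F$ in (6) exceeds $0.6$ for a true literal, and exceeds $-1.4$ for every literal.

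Consider a clause satisfied by the assignment, and select a true literal in it. Join the ports in a rooted tree as follows.

| selected literal | shape | nonzero meeting depths |
|---|---|---|
| first | $(((2,3),4),1)$ | $\lambda(2,3)=2,\ \lambda(2,4)=\lambda(3,4)=1$ |
| second | $((1,2),(3,4))$ | $\lambda(1,2)=\lambda(3,4)=1$ |
| third | $(((1,2),3),4)$ | $\lambda(1,2)=2,\ \lambda(1,3)=\lambda(2,3)=1$ |

The difference $\lambda(p,r)-\lambda(p,q)$ is zero for the selected literal and at most $-1$ for the other two. So (6) holds for all three literals.

Place the ports at depth $10$. Attach each $w_p$ to the root, and each $u_p$, $x$ and $x'$ to its port. For each literal, attach $c$ and $c'$ to a new vertex below their port, at the depth $\mu$ given by

$$2\mu=\tfrac12\big(H(c)+H(c')-H(x)-H(x')\big)+\lambda(p,q)+\lambda(p,r).$$

Choose the pendant edges so that each point $y$ is at depth $H(y)$. Since $|2\mu-300|<5$, all edges are positive. The choice of $\mu$ makes $d(c,c')$ the average of $d(c',x)$ and $d(c,x')$. By (6), it lies strictly between them.

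A point $z$ ranks the points $y$ of its gadget by $H(y)-2\lambda(z,y)$. Unless $\{z,y\}$ is a pair $\{c,c'\}$, we have $\lambda(z,y)\le10$, and this value is within $22$ of the nominal height of $y$. Seen from $c'$, the value of $c$ is within $7$ of the nominal height of $x$. Seen from $c$, the value of $c'$ is within $7$ of the nominal height of $x'$.

Nominal heights in a gadget differ by at least $100$, except within a pair of markers. The value of $u_p$ minus that of $w_p$ is within $0.2$ of $10-2\lambda(z,u_p)$. Here $\lambda(z,u_p)=10$ if $z$ is at port $p$, and $\lambda(z,u_p)\le2$ otherwise. So all rankings inside the gadget, including (a) and (b), are as prescribed.

If the assignment satisfies every clause, join the roots of all gadgets to a new root by edges of one large length. This tree realizes $\Delta_1$.

For an arbitrary formula, use inside each gadget the distances obtained from any assignment that satisfies its clause. Between gadgets, use $H(y)+H(y')$ plus a large constant, for one fixed assignment. This symmetric function induces $\Delta_1$. □

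**Lemma 10.** *If at most $9C/10$ clauses can be satisfied, then $\alpha(\Delta_1)\le(1-1/400)\,20C$.*

*Proof.* Let a tree realize a set $X$ that contains exactly $k$ complete gadgets. Then $|X|\le19C+k$, and we may assume $k\ge1$. Root the tree at a point of one complete gadget. The root distances $H$ follow the height order on the other $k-1$ complete gadgets. We show that their clauses can be satisfied together.

Fix one of these gadgets and a port $p$. View the tree as a continuous metric space, and remove the midpoint of the path from $u_p$ to $w_p$. The points strictly closer to $u_p$ than to $w_p$ form one component. It does not contain the root, because $H(u_p)>H(w_p)$. By rule (a), it contains exactly those literal points of the gadget that are at port $p$.

The four ports thus give four descendant subtrees. None contains another, so they are disjoint. Consequently, the meeting depth of two literal points at different ports depends only on their ports.

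Suppose that $\lambda(p,q)>\lambda(p,r)$ for all three literals. The two smallest meeting depths in a triple are equal, so

$$\lambda(1,3)=\lambda(2,3)>\lambda(2,4)=\lambda(3,4)>\lambda(1,4)=\lambda(1,3),$$

which is impossible. By (6), some literal of the clause therefore has $F>0$. Select such a literal in each of the $k-1$ clauses.

Now take a positive and a negative occurrence of one variable in these clauses, with values $F$ and $F'$. At each of the four nominal heights of that variable, $F+F'$ adds the root distance of a point with negative offset and subtracts that of a point with positive offset. Hence $F+F'<0$, and the two occurrences are not both selected.

The selected literals are therefore consistent, and $k-1\le9C/10$. This gives $|X|\le19.9C+1\le19.95C$. □

## 6 Consequences for Approximate Ordinal Clustering

We return to the two criteria proposed in [1]. The first is to drop points.

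**Corollary 1.** *Fix $0<\varepsilon<1$ and assume $\mathrm P\ne\mathrm{NP}$. For total orders, $\alpha$ cannot be approximated within $n^{1-\varepsilon}$ in polynomial time. Moreover, no polynomial algorithm, given a realizable total order, always returns a weighted tree realizing it on at least $n^{\varepsilon}$ points. For triangle orders the same statements hold with any constant factor and with $\varepsilon n$ points.*

*Proof.* A returned tree can be checked in polynomial time. So each such algorithm would distinguish the two cases of Theorem 1 or Theorem 2. □

Theorem 1 is essentially the best possible. To distinguish $\alpha(\tau)=n$ from $\alpha(\tau)<k$, it is enough to test any one set of $k$ points. Trying every binary topology and solving a linear program for its weights takes time $k^{O(k)}$. Hence NP-hardness for an efficiently computable $k=n^{o(1)}$ would give every problem in NP an algorithm running in time $2^{n^{o(1)}}$.

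The second criterion is the number of violated comparisons, of which there are $O(n^4)$. Recall that a tie counts as a violation.

**Corollary 2.** *For every fixed $0<\varepsilon<1$, it is NP-hard to distinguish realizable total orders from those for which every weighted tree on all $n$ points violates at least $n^{4-\varepsilon}$ comparisons.*

*Proof.* Run the reduction of Theorem 1 with $\varepsilon/5$, and put $k=\lceil n^{\varepsilon/5}\rceil$. In a No instance, Lemma 8 shows that every set of $k$ points contains four points carrying a violated comparison between disjoint pairs. By double counting, there are at least $\binom n4/\binom k4\ge(n/k)^4$ such sets of four points. This exceeds $n^{4-\varepsilon}$ for large $n$. □

## 7 Conclusion and Future Work

Unless P = NP, dropping points does not make Total Ordinal Clustering tractable, as long as a fixed power of $n$ points must remain.

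For triangle orders our gap is smaller, and the construction of Section 4 cannot improve it. In the proof of Lemma 6, two pairs that share a point are always separated by the first coordinate of a block. These coordinates alone describe a weighted complete $B$-ary tree, so the triangle order of every instance of Theorem 1 is realizable. It remains open whether, for some constant $c>0$, one can efficiently fit a tree to $n^{c}$ points of every realizable triangle order.

## References

[1] R. Shah and M. Farach-Colton, *On the complexity of ordinal clustering*, J. Classification, 23, pp. 79–102, 2006.

[2] S. Kannan and T. Warnow, *Tree reconstruction from partial orders*, SIAM J. Computing, 24, pp. 511–519, 1995.

[3] P. Kearney, R. Hayward and H. Meijer, *Evolutionary trees and ordinal assertions*, Algorithmica, 25, pp. 196–221, 1999.

[4] E. Babson, *Reconstructing metric trees from order information on triples is NP complete*, arXiv:math/0603116, 2006.

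[5] M. Dupré la Tour, M. Lafond and N. Ndiaye, *Recognizing leaf powers and pairwise compatibility graphs is NP-complete*, SODA, 2026; arXiv:2510.19763.

[6] A. Sidiropoulos and Y. Wang, *Metric embedding with outliers*, arXiv:1508.03600, 2015.

[7] V. Chatziafratis and K. Makarychev, *Triplet reconstruction and all other phylogenetic CSPs are approximation resistant*, FOCS, 2023; arXiv:2212.12765.

[8] P. Buneman, *The recovery of trees from measures of dissimilarity*, in Mathematics in the Archaeological and Historical Sciences, Edinburgh University Press, pp. 387–395, 1971.

[9] J. Håstad, *Some optimal inapproximability results*, J. ACM, 48, 2001.

[10] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, *Proof verification and the hardness of approximation problems*, J. ACM, 45, 1998.

[11] R. Raz, *A parallel repetition theorem*, SIAM J. Computing, 27, 1998.

[12] U. Feige, *A threshold of ln n for approximating set cover*, J. ACM, 45, 1998.

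[13] V. Guruswami, J. Håstad and M. Sudan, *Hardness of approximate hypergraph coloring*, SIAM J. Computing, 31, 2002.

[14] V. Guruswami and A. K. Sinop, *The complexity of finding independent sets in bounded degree (hyper)graphs of low chromatic number*, ECCC TR10-111, 2010.

[15] R. Raz, *Extractors with weak random seeds*, STOC, 2005; ECCC TR04-099.

[16] B. Barak, G. Kindler, R. Shaltiel, B. Sudakov and A. Wigderson, *Simulating independence: new constructions of condensers, Ramsey graphs, dispersers, and extractors*, STOC, 2005.

[17] S. Hoory, N. Linial and A. Wigderson, *Expander graphs and their applications*, Bull. Amer. Math. Soc., 43, 2006.

[18] D. Zuckerman, *Linear degree extractors and the inapproximability of Max Clique and Chromatic Number*, Theory of Computing, 3, pp. 103–128, 2007.
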